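# Monotonicity Requires Depth: Approximation by RePU Networks with Applications to Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation of smooth, coordinatewise nondecreasing functions by rectified power unit (RePU) networks that are themselves nondecreasing. The weights may have any sign. Without the shape constraint, one hidden layer of $W$ units of sufficiently high order approximates $C^s$ functions of $d$ variables at the rate $W^{-s/d}$. We show that this rate is unattainable under the constraint, for every $d\ge2$, every $s$ and every order $p$, including ReLU. For one-hidden-layer networks with polynomially bounded weights, the worst-case error is at least $W^{-s/d^*-o(1)}$, where $d^*=d+1/(2p+1)$. The same bound holds when monotonicity is only penalized. For $d\ge3$ and large $s$, we also determine the exact order of approximation by monotone polynomials of degree $N$. It is $N^{-(s-1)}$, so DeVore's univariate theorem fails by a full derivative. In contrast, exactly monotone RePU networks of logarithmic depth retain the unconstrained rate. As an application, we prove that penalized deep isotonic regression (PDIR) is minimax optimal up to logarithms, uniformly over all values of its penalty parameters.

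## 1 Introduction

A regression function is often known to be both smooth and monotone, and one would like its estimate to have both properties. Differentiable networks are natural candidates, since their monotonicity is a condition on their partial derivatives. This paper asks how much approximation power that condition costs. The answer depends on the depth of the network.

### 1.1 Isotonic regression

Let $Y=f_0(X)+e$, where $f_0\in C^s$ is nondecreasing in each of its $d$ arguments. Shen, Jiao, Lin and Huang (2023) introduced PDIR, which minimizes
$$
\mathcal R_n^\lambda(f)=\frac1n\sum_{i=1}^n\Big\{|Y_i-f(X_i)|^2+\frac1d\sum_{j=1}^d\lambda_j\,\rho(\partial_jf(X_i))\Big\}\tag{1}
$$
over a class of RePU networks. The penalty $\rho\ge0$ vanishes on $[0,\infty)$. A typical choice is $\rho(u)=u_-:=\max\{-u,0\}$.

Their approximating networks compute polynomials of degree $N$, which need not be monotone. The resulting approximation error is of order $N^{-2s}+\bar\lambda N^{-(s-1)}$, where $\bar\lambda$ is the mean of the $\lambda_j$. To reach the minimax rate $n^{-2s/(d+2s)}$, they must let the penalty vanish. Their oracle inequality then bounds the violation of monotonicity only by $n^{-(s-1)/(d+2s)}$, up to logarithms. Their experiments, however, use $\lambda_j=\log n$. A theory for such penalties, or for a hard constraint, needs approximants that are essentially monotone.

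### 1.2 Monotone approximation

With $S$ parameters and no constraint, the rate $S^{-s/d}$ is attained by polynomials, by one-hidden-layer RePU networks and by deep networks. In one variable, monotone polynomials attain it as well (DeVore, 1977). Table 1 shows that the constraint separates these classes in several variables.

**Table 1.** Worst-case approximation error over the unit ball of $C^s$, or over its monotone part, with $S$ nonzero parameters.

| | Approximant | Monotone | Range | Error |
|---|---|---|---|---|
| Yang and Zhou (2023) | one hidden layer | no | $s<p+(d+1)/2$ | $O(S^{-s/d})$ |
| Shen et al. (2023) | polynomial | no | all $d,s$ | $O(S^{-s/d})$ |
| DeVore (1977) | polynomial | yes | $d=1$ | $O(S^{-s})$ |
| Theorem 4 | one hidden layer | yes | $d\ge2$, all $s,p$ | $\ge S^{-s/d^*-o(1)}$ |
| Theorem 6 | polynomial | yes | $d\ge3$, large $s$ | $\asymp S^{-(s-1)/d}$ |
| Theorem 7 | depth $O(\log S)$ | yes | all $d,s$; $p\ge2$ | $O(S^{-s/d})$ |

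### 1.3 Our contributions

1. We prove a depth separation caused by a shape constraint. It holds in fixed dimension, without sign restrictions on the weights, on function classes where one hidden layer otherwise attains the classical rate. The main tool is an estimate showing that a shallow network cannot be very flat in one region while carrying fine detail in another.

2. We find the exact order of monotone polynomial approximation for $d\ge4$, $s\ge7$, and for $d=3$, $s\ge18$. In these ranges no construction improves on adding a small linear function to an unconstrained approximant.

3. We construct differentiable, exactly monotone RePU networks with the unconstrained rate. It follows that PDIR with any nonvanishing penalty achieves $n^{-2s/(d+2s)}$, up to logarithms, for both its risk and its violation of monotonicity.

Section 2 collects basic facts on RePU networks. Section 3 states the approximation results, and Section 4 applies them to isotonic regression. Sections 5 and 6 discuss related work and open questions. Proofs and supporting lemmas are in the Appendix.

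## 2 Basic properties of RePU neural networks

Throughout, $\mathcal X=[-1,1]^d$, $s\in\mathbb N^+$, and $\|f\|_{C^s}=\sum_{|\alpha|_1\le s}\sup_{\mathcal X}|D^\alpha f|$. We write $x\preceq x'$ if $x_j\le x_j'$ for all $j$.

**Definition 1.** A function $f$ on $\mathcal X$ is *monotone* if $x\preceq x'$ implies $f(x)\le f(x')$. The set of monotone $f$ with $\|f\|_{C^s}\le1$ is denoted by $\mathcal M^s$.

### 2.1 RePU activated neural networks

Let $\sigma_p(t)=\max\{t,0\}^p$. A RePU network is an alternating composition of affine maps and coordinatewise applications of $\sigma_p$. Its *depth* is the number of hidden layers, and its *size* is the number of nonzero weights and biases. We write $\mathcal H_{W,A}$ for the class of shallow networks
$$
\phi(x)=a_0+\sum_{j=1}^Wa_j\,\sigma_p(w_j^\top x+v_j)
$$
whose parameters are bounded by $W^A$ in absolute value.

For $p\ge2$, the identity and the product of two numbers are computed exactly by one hidden layer of $O(p)$ units (Li, Tang and Yu, 2020). Hence a polynomial of bounded degree in $d$ variables needs only bounded size and depth. We also use smooth versions of the maximum and minimum.

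**Lemma 2 (Monotone gates).** Let $p\ge2$, $\eta>0$ and $a\in\mathbb R$. There are one-hidden-layer RePU networks $M_\eta$ and $m_{a,\eta}$, each with $O(p)$ units, such that
$$
\max\{u,v\}-p\eta\le M_\eta(u,v)\le\max\{u,v\},\qquad \min\{t,a-p\eta\}\le m_{a,\eta}(t)\le\min\{t,a\}.
$$
The partial derivatives of $M_\eta$ are nonnegative and sum to one, and $0\le m_{a,\eta}'\le1$.

### 2.2 Derivatives of shallow RePU networks

Put $d'=d-1$ and write $x=(t,y)\in\mathbb R\times\mathbb R^{d'}$. Integration over the hyperplane $t=b+m\cdot y$ defines the Radon transform
$$
(\mathsf R\varphi)(b,m)=\int\varphi(b+m\cdot y,\,y)\,dy .
$$

**Lemma 3.** For each $\phi\in\mathcal H_{W,A}$ there are at most $W$ points $(b_j,m_j)$ and numbers $|c_j|\le p!\,W^{A(p+1)}$ such that
$$
\int\phi\,\partial_t^{p+1}\varphi\,dx=\sum_jc_j\,(\mathsf R\varphi)(b_j,m_j)\qquad\text{for all }\varphi\in C_c^\infty(\mathbb R^d).
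$$

Thus two test functions give the same integral if their Radon transforms agree at these points, even when their supports are disjoint.

## 3 Approximation power under monotonicity

### 3.1 Shallow networks

**Theorem 4 (Lower bound for one hidden layer).** Let $d\ge2$, $s,p\in\mathbb N^+$ and $A,\gamma>0$, and put $d^*=d+1/(2p+1)$. For every sufficiently large $W$ there is $f\in\mathcal M^s$ such that
$$
\|\phi-f\|_{L^2(\mathcal X)}+\|(\partial_1\phi)_-\|_{L^2(\mathcal X)}\ \ge\ W^{-s/d^*-\gamma}\qquad\text{for all }\phi\in\mathcal H_{W,A}.
$$
In particular, every monotone $\phi\in\mathcal H_{W,A}$ has $L^2$ error at least $W^{-s/d^*-\gamma}$.

The target vanishes on one part of the cube and has random detail on another. A monotone function that is close to zero has a small derivative in $L^1$. On the first part, a monotone approximant must therefore be much flatter than an unconstrained one. Using Lemma 3, we move a test function that detects the detail into this flat part, where its integral is too small.

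**Remark 5.** For $s=1$ and fixed $d$, the order $1/p$ of the increase in dimension is correct. Put $r=p+(d+1)/2$. By Mao, Siegel and Xu (2024) and Siegel (2023), a function $g\in H^r$ on a ball is approximated in $W^{1,\infty}$ within $C\|g\|_{H^r}W^{-(r-1)/d}$ by $W$ units. These units have bounded inner weights and outer weights $O(\|g\|_{H^r})$.

Extend $f\in\mathcal M^1$ by projecting its argument onto $\mathcal X$, and mollify it with a positive kernel at scale $h$. The result $g$ is monotone, lies within $Ch$ of $f$, and has $\|g\|_{H^r}\le Ch^{1-r}$. Take $h^r=W^{-(r-1)/d}$, approximate $g$, and add $Ch\sum_jx_j$. This gives a monotone shallow network with error $O(W^{-1/\tilde d})$, where $\tilde d=d+2d/(2p+d-1)$.

### 3.2 Polynomials

Let $\mathcal P_N^\uparrow$ be the set of polynomials of total degree at most $N$ that are monotone on $\mathcal X$.

**Theorem 6 (Exact order for monotone polynomials).** Suppose that $d\ge4$ and $s\ge7$, or that $d=3$ and $s\ge18$. There are $c,C>0$, depending only on $d$ and $s$, such that for all large $N$,
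$$
cN^{-(s-1)}\le\sup_{f\in\mathcal M^s}\ \inf_{q\in\mathcal P_N^\uparrow}\|q-f\|_\infty\le CN^{-(s-1)}.
$$

In these ranges, representing polynomials of degree $N$ by networks cannot yield monotone approximants with uniform error $O(N^{-s})$.

### 3.3 Deep networks

**Theorem 7 (Monotone approximation by deep networks).** Let $d,s\in\mathbb N^+$ and $p\ge2$. There is $C_0=C_0(d,s,p)$ such that, for every $f\in\mathcal M^s$ and $N\ge2$, some RePU network $\phi$ satisfies
$$
\|\phi-f\|_\infty\le C_0N^{-s},\qquad 0\le\partial_j\phi\le C_0\ \text{ on }\mathcal X,\quad j=1,\dots,d.
$$
Its depth is at most $C_0\log N$, its size is at most $C_0N^d$, and its parameters are bounded by $N^{C_0}$.

Accuracy $\epsilon$ is therefore reached by a deep monotone network of size $O(\epsilon^{-d/s})$. A shallow one with polynomially bounded weights needs size $\epsilon^{-d^*/s+o(1)}$.

**Remark 8.** For $d=2$, $s=1$ and $p\ge2$, the separation already occurs between one and two hidden layers. The function $H(t)=\frac1{p!}\sum_{i=0}^p(-1)^i\binom pi\sigma_p(pt-i)$ is the distribution function of the mean of $p$ independent uniform variables on $[0,1]$. Let $t_i=-1+2i/N$, and put $H_0=1$, $H_{N+1}=0$ and $H_i(t)=H(N(t-t_{i-1})/2)$ for $1\le i\le N$. The functions $B_i=H_i-H_{i+1}$ form a local partition of unity.

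The sum $\sum_{i,l}f(t_i,t_l)B_i(x_1)B_l(x_2)$ has error $O(1/N)$, and summation by parts shows that it is monotone. It is a network of depth two and size $O(N^2)$. For $p=2$, two hidden layers thus give the rate $S^{-1/2}$, while one gives at best $S^{-5/11-o(1)}$.

## 4 Deep isotonic regression

**Assumption 9.** The pairs $(X_i,Y_i)$ are independent copies of $(X,f_0(X)+e)$, with $X\in\mathcal X$ and $f_0\in\mathcal M^s$. The noise $e$ is centered, sub-Gaussian and independent of $X$. The penalty $\rho$ is nonnegative, Lipschitz and zero on $[0,\infty)$.

Let $p\ge2$, $n\ge2$ and $N=\lceil n^{1/(d+2s)}\rceil$. Let $\mathcal F_n$ consist of the RePU networks of depth at most $C_0\log N$ and size at most $C_0N^d$ whose values and first partial derivatives are bounded by $C_0+1$ on $\mathcal X$.

**Theorem 10 (Risk bounds for all penalty parameters).** Suppose Assumption 9 holds. Let $\lambda_1,\dots,\lambda_d\ge0$ be arbitrary, and let the estimator $\hat f_n^\lambda$ minimize (1) over $\mathcal F_n$ to within $1/n$. With $r_n=(\log n)^3n^{-2s/(d+2s)}$,
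$$
\mathbb E|\hat f_n^\lambda(X)-f_0(X)|^2\le Cr_n,\qquad \mathbb E\,\rho(\partial_j\hat f_n^\lambda(X))\le C(1+\lambda_j^{-1})\,r_n ,
$$
where $C$ does not depend on $n$, $\lambda$, $f_0$ or the law of $X$. The first bound also holds for least squares over the exactly monotone members of $\mathcal F_n$.

For uniform design and Gaussian noise, $n^{-2s/(d+2s)}$ is the minimax rate over $\mathcal M^s$. Indeed, the perturbations in the lower bound of Stone (1982) can be added to a strictly increasing linear function. The theorem covers the choice $\lambda_j=\log n$.

The next statement follows directly from Theorem 4 and the inequality $u_-^2\le Bu_-$ for $|u|\le B$.

**Corollary 11.** Let $d\ge2$, $A,B,\gamma>0$, and let $X$ be uniform on $\mathcal X$. For large $W$, every estimator $\hat f\in\mathcal H_{W,A}$ that is monotone or satisfies $\|\partial_1\hat f\|_\infty\le B$ has
$$
\sup_{f_0\in\mathcal M^s}\mathbb E\big\{|\hat f(X)-f_0(X)|^2+(\partial_1\hat f(X))_-\big\}\ge W^{-2s/d^*-\gamma}.
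$$

To match Theorem 10 with $\rho(u)=u_-$ and $\lambda_1\ge1$, a shallow estimator needs width $n^{d^*/(d+2s)-o(1)}$, however it is trained. The deep estimator has size $O(n^{d/(d+2s)})$.

## 5 Related works

### 5.1 Shallow and deep networks

Unconstrained rates for shallow RePU networks are due to Petrushev (1998), Yang and Zhou (2023), and Mao, Siegel and Xu (2024). The Radon description behind Lemma 3 is standard (Candès, 1999; Ongie et al., 2020; Parhi and Nowak, 2021). Chui, Li and Mhaskar (1994) identified localization as a weakness of one hidden layer. Theorem 4 rests on a quantitative form of this weakness.

Other advantages of depth come from growing dimension (Eldan and Shamir, 2016), rapid oscillation (Telgarsky, 2016), or bit extraction in very deep networks (Yarotsky, 2018; Nagler, 2026). Our separation uses none of these mechanisms.

### 5.2 Related works on monotone approximation

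Sill (1997), Daniels and Velikova (2010), and Mikulincer and Reichman (2022) study networks made monotone by sign constraints on the weights. Their limitations concern that parametrization, whereas Theorem 4 constrains only the function computed. Theorem 7 uses Sill's idea of combining monotone pieces by maxima and minima, here with Taylor minorants and differentiable gates.

Achour et al. (2022) treat monotone targets with unconstrained approximants. Kopotun et al. (2011) survey the univariate polynomial theory, including failures of Jackson estimates for higher-order shape constraints.

### 5.3 Related works on isotonic regression

Han et al. (2019) and Deng and Zhang (2020) analyze multivariate isotonic regression without smoothness assumptions. Westling, van der Laan and Carone (2020) correct a pilot estimator by isotonic projection. The estimator (1) is due to Shen et al. (2023). Our proof of Theorem 10 is a standard least squares argument, and its new ingredient is a comparison network with zero penalty.

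## 6 Conclusions

In several variables, monotonicity lowers the approximation order of shallow networks and, for smooth enough targets, of polynomials. Deep RePU networks keep the classical order.

Several questions remain open. We do not know the exact exponent for shallow networks, or whether the polynomial bound on their weights can be removed. Theorem 6 leaves out $d=2$ and small $s$. Our statistical results concern near-minimizers of (1) and do not address how to compute them.

## Appendix A: Proofs

### Proof of Lemma 2

Let $\varrho(t)=\frac1{p!}\sum_{i=0}^{p-1}(-1)^i\binom{p-1}i\sigma_p(t-i)$. Writing each finite difference as an integral gives $\varrho(t)=\mathbb E\,\sigma_1(t-U)$, where $U$ is a sum of $p-1$ independent uniform variables on $[0,1]$. Hence $0\le\varrho'\le1$ and $\sigma_1(t-p)\le\varrho(t)\le\sigma_1(t)$. Take
$$
M_\eta(u,v)=v+\eta\varrho\big((u-v)/\eta\big),\qquad m_{a,\eta}(t)=t-\eta\varrho\big((t-a)/\eta+p\big).\qquad\square
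$$

### Proof of Lemma 3

Units with $w_{j1}=0$ do not depend on $t$. For any other unit, the distributional derivative $\partial_t^{p+1}$ equals $\pm p!\,a_j|w_{j1}|^p$ times the Dirac measure in $t$ at $t=b_j+m_j\cdot y$. This is the hyperplane on which the argument of the unit vanishes. $\square$

### Proof of Theorem 4

Fix $0<\varepsilon<1/4$ and an integer $J$ with
$$
J\varepsilon\ge4d+2s+2+d^*\{1+A(p+1)\}.\tag{2}
$$
Set $h=W^{-1/d^*}$, $\delta=h^{1+\varepsilon}$ and $\ell=h^{1+2\varepsilon}$. The constants $c,C$ may depend on $d,s,p,A,\varepsilon,J$, but not on $W$ or $\phi$. We use Lemmas 12 and 13, together with the set $\Omega$ and the operators $\mathsf T_0,\mathsf T$ defined in Appendix B. Put
$$
(\mathsf S_uF)(b,m)=F(b+m\cdot u,m),\qquad(\mathsf BF)(t,y)=\int F(t-m\cdot y,m)\,dm .
$$
Then $\int(\mathsf BF)\varphi=\int F\,\mathsf R\varphi$. The Radon transform of $\varphi(t,y-u)$ is $\mathsf S_u\mathsf R\varphi$.

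**The target.** Fix a nonzero $\theta\in C_c^\infty(0,1)$, and let $z=(1/2,0,\dots,0)\in\mathbb R^{d'}$. Let $I$ be the set of $\nu=(\nu_0,\dots,\nu_{d'})\in\mathbb N_0^d$ with $\delta(\nu_0+1)\le1/8$ and $h(\nu_l+1)\le1/(8d)$ for $l\ge1$. Thus $|I|\asymp\delta^{-1}h^{-d'}$. Define
$$
G_\nu(b,m)=\theta^{(J)}\Big(\frac{b+m\cdot z}\delta-\nu_0\Big)\prod_{l=1}^{d'}\theta\Big(\frac{m_l}h-\nu_l\Big),\qquad\Psi_\nu=\delta^{p+1}\partial_b^{p+1}G_\nu .
$$
The $G_\nu$ have disjoint supports. For $|\alpha|_1\le s+1$ it follows that, pointwise,
$$
\max_\nu|D^\alpha\mathsf BG_\nu|\le Ch^{d'}\delta^{-|\alpha|_1},\qquad\sum_\nu|D^\alpha\mathsf BG_\nu|\le C\delta^{-|\alpha|_1}.
$$

Let $G=\sum_\nu\varsigma_\nu G_\nu$, with independent uniform signs $\varsigma_\nu$. For fixed $x$ and $|\alpha|_1\le s$, Hoeffding's inequality gives
$$
\mathbb P\big\{|D^\alpha\mathsf BG(x)|>h^{(d'-\varepsilon)/2}\delta^{-s}\big\}\le2\exp(-ch^{-\varepsilon}).
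$$
The gradient of $D^\alpha\mathsf BG$ is $O(\delta^{-s-1})$. A union bound over a grid of mesh $\delta h^{d'}$ therefore yields signs for which $\|\mathsf BG\|_{C^s}\le Ch^{(d'-\varepsilon)/2}\delta^{-s}$. Fix these signs.

Let $\kappa$ be smooth and nondecreasing, with $\kappa=0$ on $(-\infty,1/8]$ and $\kappa=1$ on $[1/4,\infty)$. Put
$$
f(x)=c_0\,\kappa(y_1)\Big(d+1+\sum_jx_j\Big)+\tau\,\kappa(y_1-1/8)\,\mathsf BG(x),\qquad\tau=\delta^sh^{\varepsilon-d'/2},
$$
where $c_0>0$ makes the first term have $C^s$ norm $1/2$. The first term is monotone, and its first partial derivatives all equal $c_0$ on $\{y_1\ge1/4\}$. The second term is supported in that set and has $C^s$ norm $O(h^{\varepsilon/2})$. Hence $f\in\mathcal M^s$ for large $W$.

Now fix $\phi\in\mathcal H_{W,A}$, and put
$$
T=\|\phi-f\|_{L^2(\mathcal X)}+\|(\partial_t\phi)_-\|_{L^2(\mathcal X)}.
$$

**A test function that detects the detail.** Let $(b_j,m_j)$ be the points from Lemma 3, and let $k=\lceil2W/|I|\rceil$. Then
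$$
k\le CWh^d=Ch^{-1/(2p+1)}.\tag{3}
$$
Let $I'$ be the set of $\nu$ for which the support of $G_\nu$ contains at most $k$ of these points. Since $|I'|\ge|I|/2$, the function $\Psi=\sum_{\nu\in I'}\varsigma_\nu\Psi_\nu$ has $\int\Psi^2\ge c$.

Lemma 13 applies to $F=\mathsf S_{-z}\Psi$ with $\Lambda=1/h$. To see this, take $V_\nu(b)=\delta^J\theta^{(p+1)}(b/\delta-\nu_0)$. Take $U_\nu$ to be $\varsigma_\nu\prod_l\theta(m_l/h-\nu_l)$ times a fixed cutoff in $b$ that equals one on $[0,1/8]$. Therefore $\varphi(t,y)=(\mathsf TF)(t,y-z)$ satisfies
$$
\sup|\mathsf R\varphi-\Psi|\le Ch^{J\varepsilon-4d}.\tag{4}
$$

The support of $\varphi$ lies in $\mathcal X\cap\{y_1\ge3/8\}$, where $f-\tau\mathsf BG$ is linear. Since $p+1\ge2$, we obtain
$$
\Big|\int f\,\partial_t^{p+1}\varphi\Big|=\tau\Big|\int(\partial_b^{p+1}G)\,\mathsf R\varphi\Big|=\tau\delta^{-p-1}\Big\{\int\Psi^2+o(1)\Big\}\ge c\,\tau\delta^{-p-1}.\tag{5}
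$$

**Moving the test function to the flat region.** Let $u\in\mathbb R^{d'}$ with $|u|\le1/16$, and let $\nu\in I'$. Apply Lemma 12 to the set
$$
\{b_j+m_j\cdot u:\ (b_j,m_j)\in\operatorname{supp}G_\nu\},
$$
and call the resulting function $Q_{\nu,u}$. Define
$$
F_u(b,m)=\sum_{\nu\in I'}\varsigma_\nu\,(\mathsf S_{-u}\Psi_\nu)(b,m)\,Q_{\nu,u}(b).
$$
By construction, $\mathsf S_uF_u=\Psi$ at every point $(b_j,m_j)$.

Each $\mathsf S_{-u}\Psi_\nu$ is supported in $\Omega$, and its derivatives of order $i$ are $O(\delta^{-i})$. As $\ell=h^\varepsilon\delta$, Lemma 13 applies to $F_u$ with $\Lambda=1/\delta$.

Let $\tilde\varphi(t,y)$ be the average of $(\mathsf TF_u)(t,y-u)$ over $|u|\le1/16$. The construction in Lemma 12 is measurable in $u$, so this average is well defined. It is supported in $\{|t|\le3/4,\ |y|\le1/8\}$, and
$$
|\mathsf R\tilde\varphi(b_j,m_j)-\Psi(b_j,m_j)|\le Ch^{J\varepsilon-4d}\qquad\text{for all }j.
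$$
Together with (2), (4) and Lemma 3, this gives
$$
\Big|\int\phi\,\partial_t^{p+1}(\varphi-\tilde\varphi)\Big|\le CW^{1+A(p+1)}h^{J\varepsilon-4d}\le Ch^{2s+2}=o(\tau\delta^{-p-1}).\tag{6}
$$

**Norms of the test functions.** The Fourier transform in $t$ of $\mathsf T_0F(\cdot,y)$ is bounded by $C|\omega|^{d'}|\hat F(\omega,\omega y)|$. Plancherel's theorem and the substitution $\zeta=\omega y$ give, for $i\le p+1$,
$$
\|\partial_t^i\mathsf T_0F\|_2^2\le C\iint|\omega|^{2i+d'}|\hat F(\omega,\zeta)|^2\,d\omega\,d\zeta\le C\delta^{-2i-d'}.
$$
The last step uses $|\partial_b^lF|\le C\delta^{-l}$ for $l=0$ and $l=i+d'$.

For the average over $u$, apply the Cauchy–Schwarz inequality with the weight $(1+\delta|\omega||y-u|)^{2d'}$. The integral over $u\in\mathbb R^{d'}$ of $|\omega|^{d'}$ divided by this weight equals $C\delta^{-d'}$. Hence
$$
\int\Big(\int|\omega|^{d'}|\hat F_u(\omega,\omega(y-u))|\,du\Big)^2dy\le C\delta^{-d'}\iint(1+\delta|\zeta|)^{2d'}|\hat F_u(\omega,\zeta)|^2\,d\zeta\,du .
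$$
Multiply by $\omega^{2i}$ and integrate in $\omega$. Since $|\partial_b^iD_m^\beta F_u|\le C(k/\ell)^i\delta^{-|\beta|_1}$, Plancherel's theorem bounds the result by $C\delta^{-d'}(k/\ell)^{2i}$. Multiplication by the fixed cutoff $\psi(t)$ preserves both estimates, so
$$
\|\partial_t^i\varphi\|_2\le C\delta^{-d'/2-i},\qquad\|\partial_t^i\tilde\varphi\|_2\le C\delta^{-d'/2}(k/\ell)^i,\qquad i\le p+1.\tag{7}
$$

**Using monotonicity.** Put $v(y)=\int_{-3/4}^{3/4}|\partial_t\phi(t,y)|\,dt$. For each $r\in[3/4,1]$,
$$
v(y)\le\phi(r,y)-\phi(-r,y)+2\int_{-1}^1(\partial_t\phi(t,y))_-\,dt .
$$
Average over $r$. Since $f=0$ for $|y|\le1/8$, we get $\|v\|_{L^2(|y|\le1/8)}\le CT$.

Now integrate by parts once, and use $\sup_t|g|^2\le2\|g\|_2\|g'\|_2$ for $g=\partial_t^p\tilde\varphi(\cdot,y)$. By (7),
$$
\Big|\int\phi\,\partial_t^{p+1}\tilde\varphi\Big|\le\int v(y)\sup_t|\partial_t^p\tilde\varphi(t,y)|\,dy\le CT\delta^{-d'/2}(k/\ell)^{p+1/2}\le CT\delta^{-d'/2}\ell^{-p-1}.\tag{8}
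$$
The last step follows from (3), which gives $k^{p+1/2}\le Ch^{-1/2}\le C\ell^{-1/2}$.

By (7), $|\int(\phi-f)\,\partial_t^{p+1}\varphi|$ is also at most $CT\delta^{-d'/2}\ell^{-p-1}$. Combining this with (5), (6) and (8) yields
$$
T\ge c\,\tau\,\delta^{d'/2}(\ell/\delta)^{p+1}=c\,h^{\,s+\varepsilon(s+p+2+d'/2)}.
$$
Taking $\varepsilon$ small enough in terms of $\gamma$ proves the theorem. $\square$

### Proof of Theorem 6

**Upper bound.** Extend $f$ to a compactly supported function of bounded $C^s$ norm. By Bagby, Bos and Levenberg (2002), some polynomial of degree $N$ approximates $f$ within $CN^{-s}$ and its first derivatives within $CN^{-(s-1)}$. Adding $CN^{-(s-1)}\sum_jx_j$ makes it monotone.

**The target.** Put $h=1/(20N)$ and $g=h^{(s-1)/2}$. Use the coordinates $\xi=(x_1-x_2)/2$ and $\zeta=(x_1+x_2)/2$, and let
$$
a=\xi^2+h^2,\qquad r(\xi)=g^2h^2/a .
$$
Let $y=(x_3,x_4)$ if $d\ge4$, and let $y=\big(x_3(x_3-h^2)^2,\ x_3^2(x_3-h^2)\big)$ if $d=3$. Define
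$$
\begin{aligned}
P_1&=a(y_1+gh/a)^2+(102-a)y_2^2-2g\xi y_2+g^2/100,\\
P_2&=a(y_2+g\xi/a)^2+(102-a)y_1^2 .
\end{aligned}
$$
On $\mathcal X$ we have $a\le2$ and $|\xi|\le1$. Thus $P_2\ge0$ and $P_1\ge(10|y_2|-g/10)^2\ge0$.

Expanding the squares shows that $P_1-r$ and $P_2+r$ are polynomials with bounded coefficients. It also shows that
$$
P_1+P_2=1.01g^2+2ghy_1+102(y_1^2+y_2^2),
$$
which does not depend on $\xi$. Put
$$
F=\zeta(P_1+P_2)+\int_0^\xi(P_1-P_2)\,d\xi'+C_1\sum_{j\ge3}x_j .
$$
Then $\partial_1F=P_1$ and $\partial_2F=P_2$, and $F$ is monotone for a large enough constant $C_1$. Moreover,
$$
F=\Pi+2h^s\arctan(\xi/h),
$$
where $\Pi$ is a polynomial of degree at most $9$ with bounded coefficients. So $cF\in\mathcal M^s$ for some $c>0$ independent of $N$.

**Points where the constraints are nearly tight.** We claim that for each $\xi$ and each $i\in\{1,2\}$, there is a point $(x_3,\dots,x_d)$ of norm at most $2h^2$ at which $P_i\le g^2/50$. Note that $gh/a$ and $g|\xi|/a$ are at most $g/h$.

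For $d\ge4$, take $y=(-gh/a,0)$ for $i=1$ and $y=(0,-g\xi/a)$ for $i=2$. These points qualify because $g/h\le h^2$ when $s\ge7$.

For $d=3$, we have $g\le h^{17/2}$. Consider $|x_3|\le4gh^{-5}$, a range of length $o(h^2)$. On it, $y_1$ takes every value in $[-g/h,g/h]$, while $|y_2|\le24g^2h^{-8}=o(g)$. The same holds near $x_3=h^2$ with $y_1$ and $y_2$ exchanged. The claim follows for large $N$.

**Lower bound.** Let $q\in\mathcal P_N^\uparrow$ and $u=q-\Pi$. At the points just found, monotonicity of $q$ gives
$$
\partial_1u\ge r-g^2/50\qquad\text{and}\qquad\partial_2u\ge-r-g^2/50,
$$
respectively. By Bernstein's inequality, the mixed second derivatives of $u$ are at most $CN^2\|u\|_\infty$ on $[-3/4,3/4]^d$. Since $N^2h^2\le1$, both inequalities also hold at $x_3=\dots=x_d=0$, up to an error $C\|u\|_\infty$, for $|\xi|\le1/2$ and $|\zeta|\le1/4$.

Let $U_i(\xi)$ be the average of $\partial_iu(\zeta+\xi,\zeta-\xi,0,\dots,0)$ over $|\zeta|\le1/4$. The sum $U_1+U_2$ is the average of a derivative in $\zeta$, so $U_1+U_2\le4\|u\|_\infty$. Therefore
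$$
|U_1(\xi)-r(\xi)|\le g^2/50+C_2\|u\|_\infty,\qquad|\xi|\le1/2 .
$$

Suppose that $C_2\|u\|_\infty\le g^2/50$. Then $U_1$ is a polynomial of degree at most $N$ bounded by $2g^2$ on $[-1/2,1/2]$. Bernstein's inequality gives $|U_1(0)-U_1(h)|\le5Nhg^2=g^2/4$. But $r(0)-r(h)=g^2/2$, so $U_1(0)-U_1(h)\ge0.42g^2$, a contradiction. Hence
$$
\|q-F\|_\infty\ge\frac{h^{s-1}}{50C_2}-\pi h^s,
$$
and rescaling $F$ proves the theorem. $\square$

### Proof of Theorem 7

For $a\in\{-1+2i/N:1\le i\le N\}^d$, let $T_a$ be the Taylor polynomial of $f$ at $a$ of degree $s-1$. Put
$$
r_a(x)=\sum_j(a_j-x_j),\qquad P_a=T_a-r_a^s/s! .
$$
On $\{x\in\mathcal X:x\preceq a\}$ we have $r_a(x)=|x-a|_1$. Taylor's theorem gives $|f-T_a|\le r_a^s/s!$ and $|\partial_jf-\partial_jT_a|\le r_a^{s-1}/(s-1)!$ there. On this set, therefore,
$$
f-2r_a^s/s!\le P_a\le f,\qquad0\le\partial_jf\le\partial_jP_a\le C.
$$

Let $\eta=N^{-s-1}/p$, and define $\mu_a(x)=(m_{a_j,\eta}(x_j))_{j\le d}$ and $L_a=P_a\circ\mu_a$. By Lemma 2, $\mu_a(x)\in\mathcal X$, $\mu_a(x)\preceq a$ and $\mu_a(x)\preceq x$. Hence $0\le\partial_jL_a\le C$ and $L_a\le f\circ\mu_a\le f$ on all of $\mathcal X$.

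Given $x$, choose $a$ with $0\le a_j-x_j\le2/N$ for all $j$. Then $|\mu_a(x)-x|_\infty\le p\eta$, so $L_a(x)\ge f(x)-CN^{-s}$. This shows that $\|\max_aL_a-f\|_\infty\le CN^{-s}$.

Combine the $L_a$ by a binary tree of gates $M_\eta$ of height $\lceil d\log_2N\rceil$, repeating leaves if necessary. The output $\phi$ differs from $\max_aL_a$ by $O(\eta\log N)=O(N^{-s})$. Its gradient is a convex combination of the gradients $\nabla L_a$. There are $O(N^d)$ leaves and gates. Each has bounded size and depth, and parameters of order at most $1/\eta$. $\square$

### Proof of Theorem 10

Write $\hat f=\hat f_n^\lambda$. Let $P_n$ and $\|\cdot\|_n$ be the empirical measure and norm, and put $H_n=N^d(\log n)^3$. The network $\phi$ that Theorem 7 provides for $f_0$ lies in $\mathcal F_n$ and has zero penalty. Thus
$$
\|\hat f-f_0\|_n^2+\frac1d\sum_j\lambda_jP_n\rho(\partial_j\hat f)\le C_0^2N^{-2s}+\frac1n+\frac2n\sum_ie_i(\hat f-\phi)(X_i).
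$$
In expectation, $\phi$ may be replaced by $f_0$ in the last term.

Condition on the design and take the net from Lemma 14. Let $Z$ be the maximum of $|\sum_ie_i(g-f_0)(X_i)|/(\sqrt n\|g-f_0\|_n)$ over its members $g$, with $0/0=0$. Sub-Gaussianity gives $\mathbb EZ^2\le CH_n$. Also,
$$
\frac2n\sum_ie_i(\hat f-f_0)(X_i)\le\frac2{n^2}\sum_i|e_i|+\frac{2Z}{\sqrt n}\Big(\|\hat f-f_0\|_n+\frac1n\Big).
$$
Using $2ab\le a^2/2+2b^2$, we obtain
$$
\mathbb E\|\hat f-f_0\|_n^2+\sum_j\lambda_j\,\mathbb EP_n\rho(\partial_j\hat f)\le C(N^{-2s}+H_n/n)\le Cr_n.
$$

Let $\mathcal G$ be a uniformly bounded class of nonnegative functions whose empirical covering numbers at radius $O(1/n)$ are at most $e^{CH_n}$. Integrating the relative deviation inequality of Györfi et al. (2002, Theorem 11.6) gives
$$
\mathbb E\sup_{g\in\mathcal G}\{\mathbb Eg(X)-2P_ng\}\le CH_n/n .
$$
By Lemma 14, this applies to $\{(f-f_0)^2:f\in\mathcal F_n\}$ and to $\{\rho(\partial_jf):f\in\mathcal F_n\}$. Both bounds follow. Since $\phi$ is monotone, the same proof covers the constrained estimator. $\square$

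## Appendix B: Definitions and supporting lemmas

**Lemma 12 (Interpolation with vanishing moments).** Let $J,k\in\mathbb N^+$ and $\ell>0$, and let $Z\subset\mathbb R$ have at most $k$ points. There is a smooth $V$ such that $Q=V^{(J)}$ equals one on $Z$, and
$$
|V|\le C_J\,\ell^J,\qquad|Q^{(i)}|\le C_{J,i}\,(k/\ell)^i\quad(i\ge0).
$$

*Proof.* By scaling, take $\ell=1$. Divide each interval $K=[l,l+1]$, $l\in\mathbb Z$, into $2k$ equal parts. Select the first $k$ parts whose interiors miss $Z$. Inside each, place a rescaled copy of a fixed smooth bump that has values in $[0,1]$ and equals one on the middle half. Let $\beta$ be the sum of these bumps.

Then $\beta=1$ on a subset of $K$ of measure at least $1/4$. By the Remez inequality, $\int_K\beta q^2\ge c_J\int_Kq^2$ for all polynomials $q$ of degree less than $J$. Hence there is such a polynomial $q_K$, bounded by $C_J$ on $K$, with $\int_K\beta q_Kq=\int_Kq$ for all these $q$.

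Put $Q=1-\beta q_K$ on $K$. This function is smooth, equals one on $Z$, and has the stated derivative bounds. Finally, put
$$
V(t)=\int_0^t\frac{(t-r)^{J-1}}{(J-1)!}\,Q(r)\,dr .
$$
Each complete interval $K$ contributes zero to this integral, so $|V|\le\sup|Q|$. $\square$

For the next lemma, let $\Omega=\{(b,m):|b|\le1/4,\ |m|_1\le1/8\}$. Fix smooth cutoffs with values in $[0,1]$ as follows:

- $\psi(t)$ equals one for $|t|\le2/3$ and zero for $|t|\ge3/4$;
- $\chi(y)$ equals one for $|y|\le1/32$ and zero for $|y|\ge1/16$;
- $\vartheta(\omega)$ equals zero for $|\omega|\le1/2$ and one for $|\omega|\ge1$.

With $\hat F(\omega,\zeta)=\iint F(b,m)e^{-i\omega b-i\zeta\cdot m}\,db\,dm$, define
$$
\mathsf T_0F(t,y)=\frac{\chi(y)}{(2\pi)^d}\int|\omega|^{d'}\vartheta(h\omega)\,\hat F(\omega,\omega y)\,e^{i\omega t}\,d\omega,\qquad\mathsf TF=\psi(t)\,\mathsf T_0F.
$$

**Lemma 13 (Localized inverse Radon transform).** Let $0<h,\varepsilon<1$, $J>d$ and $h^{-1}\le\Lambda\le h^{-2}$. Let $F=\sum_\nu U_\nu(b,m)V_\nu^{(J)}(b)$ have at most $h^{-2d}$ terms, with smooth factors and each $U_\nu$ supported in $\Omega$. Suppose that
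$$
|F|\le C,\qquad|D^\alpha U_\nu|\le C_\alpha\Lambda^{|\alpha|_1},\qquad|V_\nu|\le C(h^\varepsilon/\Lambda)^J.
$$
Then $\sup_{\mathbb R^d}|\mathsf R\mathsf TF-F|\le C'h^{J\varepsilon-4d}$, with $C'$ independent of $h$ and $\Lambda$.

*Proof.* The substitution $\zeta=\omega y$ shows that $\mathsf R\mathsf T_0F$ has Fourier transform $\chi(\zeta/\omega)\vartheta(h\omega)\hat F(\omega,\zeta)$. This differs from $\hat F$ only on the set $E=\{|\omega|\le\Lambda+32|\zeta|\}$.

In each term of $F$, integrate by parts $J$ times in $b$ and, when $|\zeta|\ge\Lambda$, a further $J+d+1$ times in $m$. This gives
$$
|\hat F(\omega,\zeta)|\le Ch^{J\varepsilon-2d}\,(1+|\omega|/\Lambda)^J\,(1+|\zeta|/\Lambda)^{-J-d-1}.
$$
Integrating over $E$, first in $\omega$, we get
$$
\sup|\mathsf R\mathsf T_0F-F|\le Ch^{J\varepsilon-2d}\Lambda^d\le Ch^{J\varepsilon-4d}.
$$

It remains to account for $\psi$. For $|y|\le1/16$, the function $\hat F(\omega,\omega y)$ is the Fourier transform of $t\mapsto\int F(t-m\cdot y,m)\,dm$, which is bounded and supported in $|t|\le1/2$.

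The $J$th derivative of the multiplier $|\omega|^{d'}\vartheta(h\omega)$ has $L^1$ norm $O(h^{J-d})$. Its convolution kernel is therefore $O(h^{J-d}|t|^{-J})$ away from zero. Thus $|\mathsf T_0F|\le Ch^{J-d}$ for $|t|\ge2/3$. Since $y$ ranges over a bounded set, $\sup|\mathsf R(\mathsf T_0F-\mathsf TF)|\le Ch^{J-d}$. $\square$

**Lemma 14 (Complexity).** On any $n$ points, $\mathcal F_n$ and each class $\{\partial_jf:f\in\mathcal F_n\}$ have a $1/n$-net in the maximum norm with at most $\exp\{CN^d(\log n)^3\}$ elements.

*Proof.* After deleting units with no nonzero incoming parameter, networks of size $S$ have at most $\exp(CS\log S)$ underlying graphs. For a fixed graph of depth $\mathcal D$, the pseudo-dimension is $O(S\mathcal D(\mathcal D+\log S))$ (Bartlett et al., 2019).

The same order holds for the derivatives. Indeed, a finite set shattered by derivatives is also shattered by difference quotients with a small step, and these are networks of size $O(S)$.

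A uniformly bounded class of pseudo-dimension $P$ has a $1/n$-net on $n$ points of cardinality at most $\exp(CP\log n)$ (Anthony and Bartlett, 1999, Theorem 12.2). Substituting $S=O(N^d)$ and $\mathcal D=O(\log n)$ proves the lemma. $\square$
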